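# A PATTERN SEARCH FILTER METHOD THAT FINDS GLOBAL SOLUTIONS OF NONDEGENERATE CELIS–DENNIS–TAPIA PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that local polling, guided by a filter, can solve nonconvex problems globally. The algorithm keeps the trial points that are undominated with respect to the objective and the signed constraint values, and it polls around each of them in a fixed finite set of directions. Suppose that the objective and at most two constraints are quadratic, possibly after an unknown smooth change of variables, and that one of these quadratics is strictly convex. If the global solution is unique and satisfies the Mangasarian–Fromovitz and second order sufficient conditions, then the best feasible point converges to it from any start. The feasible region may be disconnected and the duality gap may be positive. A variant with a small envelope needs a number of evaluations polynomial in the dimension, the inverse accuracy and the condition constants. After a random linear perturbation, this variant approximately solves every feasible Celis–Dennis–Tapia problem with high probability. An example in the plane shows that the convergence theorem fails with three constraints.

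**Key words.** Pattern search, filter, derivative-free optimization, global optimization, Celis–Dennis–Tapia problem, aggregation of quadratic inequalities.

**AMS subject classifications.** 90C56, 90C26, 90C20

## 1. Introduction.

We study the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad C(x)\le 0, \tag{1.1}$$

where $f$ and $C=(c_1,\dots,c_m)^T$ are known only through their values. We ask when a method that takes only short steps can be guaranteed to find a *global* solution.

Fletcher and Leyffer [15] proposed the filter as a replacement for penalty functions, and Audet and Dennis [3] combined it with pattern search. Several features of the method in [3] are meant to let the iterates cross an infeasible ridge and reach a better part of the feasible region. Proposition 6.8 of [3] supports this aim: for smooth functions, repeated polling produces an unfiltered point wherever $\nabla f\ne0$. The optimality results of [3] are nevertheless local. So are those for the progressive barrier [4] and for recent filter and penalty methods [21, 5]; see the survey [13]. Some structure is needed to go further, because global optimization of arbitrary black boxes requires dense sampling [22].

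A natural test is the problem of Celis, Dennis and Tapia (CDT) [9]. In its general form, a quadratic is minimized subject to an ellipsoidal constraint and a second quadratic constraint. It can have several local solutions, the Hessian of the Lagrangian can be indefinite at the global one [24], and the duality gap can be positive [2]. Bienstock [6] proved polynomial solvability using real algebraic geometry, and Sakaue et al. [20] gave an algorithm that computes all Lagrange multipliers. Both algorithms need the coefficients. Global guarantees for local methods are available when the problem becomes convex after a change of variables [14], or when the Lagrangian has a continuous selection of global optimizers [10]. We know of no such guarantee for the CDT problem.

We obtain one by making two changes to the method of [3]. The filter compares the signed constraint values one by one, and every filter point is polled before the mesh is refined. Suppose that $m\le2$ and that $f$ and $C$ are quadratic functions of $T(x)$, one of them strictly convex. Here $T$ is an unknown smooth map of full rank, and the convex function has a bounded level set on which the algorithm works (see Section 3.1). We prove the following.

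- If the global solution is unique and satisfies the Mangasarian–Fromovitz and second order sufficient conditions, then the feasible incumbents converge to it from any initial set (Corollary 5.3). Only comparisons and simple decrease are used, and no SEARCH step is needed.
- Under a quadratic growth condition, a variant with an envelope reaches accuracy $\varepsilon$ in a number of evaluations polynomial in $n$, $1/\varepsilon$ and the condition constants (Theorem 5.2).
- When $T$ is the identity, a random linear perturbation removes the growth condition. Every feasible, normalized CDT problem is then solved to tolerance $\varepsilon$, with high probability, by polynomially many coordinate polls (Theorem 5.4).
- With $m=3$, the first two statements are false (Proposition 6.1).

The degrees of the polynomials are large. When the coefficients are available, the algorithms of [6, 20] have better dependence on the accuracy. What is new is that local polling suffices, and that it still suffices behind a nonlinear map $T$, where those algorithms do not apply.

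The ingredients of the algorithm are known. Multidimensional filters appear in [16]. Polling around a list of undominated points is the principle of direct multisearch [11] and of Pareto local search [18], and our envelope is the $\epsilon$-dominance of [17]. Provable benefits of treating constraints as objectives have been found in combinatorial optimization [19].

The analysis uses nonnegative combinations of quadratics whose homogenized matrix has one negative eigenvalue. Such aggregations describe convex hulls in [23, 12]. Building on [1], Blekherman and Dunbar [7] showed that loops of them can certify that three quadratic inequalities are infeasible. Our main technical result, Theorem 4.3, shows that the aggregations *connected to the convex one* already isolate the solution, with an explicit bound. Theorem 5.1 shows that a filter follows any such connected family without being told what it is.

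Section 2 describes the algorithm, and Section 3 gives the assumptions and shows that the mesh is refined infinitely often. Section 4 collects the tools, and Section 5 proves the global optimality results. Section 6 contains examples, including the failure with three constraints.

## 2. A pattern search filter algorithm.

### 2.1. The filter and the poll set.

List $f,c_1,\dots,c_m$, in any order, as the components of $F=(F_1,\dots,F_p)^T$, where $p=m+1$. Inequalities between vectors are componentwise, $\mathbf 1$ is the vector of ones, and $\|\cdot\|$ is the Euclidean or spectral norm.

The first component is capped by a number $F_{\max}$, which plays the role of $h_{\max}$ in [3]. We put

$$X=\{x: F_1(x)\le F_{\max}\}.$$

The poll directions form a finite positive spanning set $D$. They have norm at most one and belong to a lattice $B\mathbb Z^n$ with $B$ nonsingular. Let

$$\chi=\min_{\|v\|=1}\max_{d\in D}v^Td\in(0,1].$$

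For the $2n$ coordinate directions, $\chi=n^{-1/2}$.

The filter $\mathcal F$ is a finite subset of $X$. Fix $\eta=0$ (simple decrease) or $\eta=1$ (envelope). At mesh size $\Delta$, a trial point $x$ is *filtered* if

$$x\notin X\qquad\text{or}\qquad F(b)\le F(x)+\eta\Delta^2\mathbf 1\ \text{ for some } b\in\mathcal F.$$

To *test* $x$ is to evaluate $F(x)$ and, if $x$ is not filtered, to delete from $\mathcal F$ every $b$ with $F(x)\le F(b)$ and then insert $x$. Testing never shrinks the set $F(\mathcal F)+\mathbb R^p_+$.

### 2.2. Description of the algorithm.

- **INITIALIZATION:** Let $\mathcal F$ consist of the undominated points of a finite nonempty set $S_0\subset X$. Choose $\Delta_0\in(0,1]$ and put $k=0$.
- **SEARCH STEP (optional):** Test finitely many arbitrary points.
- **POLL STEP:** While some $a\in\mathcal F$ has not been a poll center at iteration $k$, choose such a point and test $a+\Delta_kd$ for every $d\in D$.
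- **PARAMETER UPDATE:** Record $\mathcal F_k=\mathcal F$, put $\Delta_{k+1}=\Delta_k/2$, increase $k$, and return to the SEARCH step.

The *feasible incumbent* $x_k^F$ is a feasible point of $\mathcal F_k$ with least objective value, if there is one.

With $\eta=0$ the algorithm only compares values. Its iterates are unchanged if each $F_i$, together with its thresholds, is passed through a strictly increasing function.

## 3. Closed filters.

### 3.1. The problem class.

The following assumptions are in force through Section 5.

**(A1)** $F=Q\circ T$, where $T:\mathbb R^n\to\mathbb R^\ell$ is twice continuously differentiable and each $Q_i$ is a polynomial of degree at most two with Hessian $2A_i$. Moreover $\|A_i\|\le1$ and $A_1\succ0$.

**(A2)** The set $X$ is bounded, and $T'(x)$ has rank $\ell$ at every $x\in X$.

The bound on $\|A_i\|$ is a matter of scaling. Assumption (A2) is automatic when $T$ is a diffeomorphism of $\mathbb R^n$. The algorithm knows neither $Q$ nor $T$.

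Let $E$ be the ellipsoid $\{y:Q_1(y)\le F_{\max}\}$, so that $T(X)\subset E$. By compactness there is a constant $L\ge1$ such that

- $\|T'(x)^Tv\|\ge\|v\|/L$ for all $x\in X$ and all $v$;
- $\|\nabla F_i\|\le L$ and $\|\nabla^2F_i\|\le L$ within distance one of $X$;
- $\|y\|$, $|Q_i(y)|$ and $\|\nabla Q_i(y)\|$ are at most $L$ on $E$.

### 3.2. Infinite refinement of the mesh.

Our optimality results use a single property of the filter. It is a mesh version of the Pareto local optimum sets of [18].

DEFINITION 3.1. *Let $0<\Delta\le1$. A finite nonempty set $\mathcal F\subset X$ is $\Delta$-closed if, for all $a\in\mathcal F$ and $d\in D$, either $a+\Delta d\notin X$ or some $b\in\mathcal F$ satisfies $F(b)\le F(a+\Delta d)+\Delta^2\mathbf 1$.*

LEMMA 3.2. *Every iteration terminates, and $\mathcal F_k$ is $\Delta_k$-closed. If $\eta=1$ and $S_0$ is a single point, then the POLL steps of iterations $0,\dots,k$ use at most $2|D|(3L/\Delta_k^2)^p$ evaluations.*

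*Proof.* No point is inserted twice. The points inserted during one POLL step lie in the bounded set $X$ and in finitely many translates of a lattice, so the step terminates. At that time every member of the filter has been polled. Since $F(\mathcal F)+\mathbb R^p_+$ never shrinks, $\mathcal F_k$ is $\Delta_k$-closed.

Now let $\eta=1$. If $x$ enters the filter before $x'$, and $x'$ enters by iteration $k$, then $F(x)\not\le F(x')+\Delta_k^2\mathbf 1$. The values of these points lie in $[-L,L]^p$ and are more than $\Delta_k^2$ apart in the maximum norm. Hence iteration $k$ has at most $(3L/\Delta_k^2)^p$ poll centers. Summing a geometric series gives the bound. ∎

## 4. Background for the optimality results.

### 4.1. Merit functions.

The algorithm evaluates no merit function. Even so, a closed filter contains a nearly stationary point of every smooth monotone one.

LEMMA 4.1. *Let $\mathcal F$ be $\Delta$-closed. Let $M:\mathbb R^p\to\mathbb R$ be nondecreasing in each argument, with a $1$-Lipschitz gradient. Let $a$ minimize $M\circ F$ over $\mathcal F$, and put $\nu=\nabla M(F(a))$. If $F_1(a)\le F_{\max}-L\Delta$ and $\|\nu\|\le1$, then*

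$$\Big\|\sum_i\nu_i\nabla Q_i(T(a))\Big\|\le 4pL^3\Delta/\chi .$$

*Proof.* Let $d\in D$ and put $w=F(a+\Delta d)+\Delta^2\mathbf 1-F(a)$. The point $a+\Delta d$ lies in $X$, so some $b\in\mathcal F$ has $F(b)\le F(a)+w$. Therefore

$$M(F(a))\le M(F(b))\le M(F(a)+w)\le M(F(a))+\nu^Tw+\tfrac12\|w\|^2 .$$

We have $\nu\ge0$, $|w_i|\le2L\Delta$ and $w_i\le\Delta\nabla F_i(a)^Td+2L\Delta^2$. It follows that

$$-d^T\sum_i\nu_i\nabla F_i(a)\le4pL^2\Delta .$$

This holds for every $d\in D$, so $\|\sum_i\nu_i\nabla F_i(a)\|\le4pL^2\Delta/\chi$. Finally, $\nabla F_i(a)=T'(a)^T\nabla Q_i(T(a))$. ∎

### 4.2. Aggregations.

Fix $z\in\mathbb R^\ell$ and write

$$G_i(s)=Q_i(z+s)-Q_i(z)=s^TA_is+2g_i^Ts .$$

Let $\Sigma$ be the unit simplex of $\mathbb R^p$, with first vertex $e_1$. Put $A(\lambda)=\sum_i\lambda_iA_i$ and $g(\lambda)=\sum_i\lambda_ig_i$. For $\delta>0$ define

$$\mathcal L_\delta=\{\lambda\in\Sigma:\ \delta A(\lambda)+g(\lambda)g(\lambda)^T\succeq0\}.$$

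By a Schur complement, these are the $\lambda$ for which the homogenized matrix of $\lambda^TG-\delta$ has exactly one negative eigenvalue. They include every $\lambda$ with $A(\lambda)\succeq0$.

Let $\Gamma_\delta$ be the connected component of $\mathcal L_\delta$ that contains $e_1$. It is semialgebraic and hence path connected.

We say that $z$ has *growth* $\kappa\in(0,1]$ if $A_1\succeq\kappa I$ and

$$\max_iG_i(s)\ge\kappa\|s\|^2\qquad\text{for all }s\in\mathbb R^\ell. \tag{4.1}$$

### 4.3. Three quadratics.

In this subsection $p=3$ and $z$ has growth $\kappa$. We may assume that $\ell\ge2$. Otherwise, introduce a new variable and add its square to every $G_i$; this preserves the hypotheses and $\mathcal L_\delta$. We use two standard facts.

**(Y)** (Yuan's lemma [24].) If the maximum of two quadratic forms is nonnegative everywhere, then some convex combination of them is positive semidefinite.

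**(C)** If a set-valued map on a compact interval has a compact graph and nonempty convex values, then its graph is connected.

By (4.1), no direction has a negative inner product with every $g_i$. Gordan's theorem therefore gives $\lambda^*\in\Sigma$ with $g(\lambda^*)=0$. In particular, the $g_i$ lie in a two-dimensional subspace $P$. For a unit vector $u\in P$, put

$$\Lambda(u)=\{\lambda\in\Sigma:\ g(\lambda)\in\mathbb Ru,\ \ s^TA(\lambda)s\ge\kappa\|s\|^2\text{ for all }s\perp u\}.$$

This map has a compact graph and convex values, and $\Lambda(-u)=\Lambda(u)$.

LEMMA 4.2. *The set $\Lambda(u)$ is nonempty for every unit vector $u\in P$.*

*Proof.* Let $v\in P$ be a unit vector orthogonal to $u$, and put $w_i=g_i^Tv$. Then $g(\lambda)\in\mathbb Ru$ if and only if $\lambda^Tw=0$. If $w=0$, then $e_1\in\Lambda(u)$. Otherwise $S=\{\lambda\in\Sigma:\lambda^Tw=0\}$ is a segment, possibly a single point, and it contains $\lambda^*$.

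For $s\perp u$ we have $g_i^Ts=w_i\,v^Ts$. If $v^Ts\ne0$ and $t\ne0$, then (4.1) at the point $(2v^Ts/t)s$ gives

$$\max_i\,(s^TA_is+tw_i)\ge\kappa\|s\|^2 .$$

By continuity this holds for all $s\perp u$ and all real $t$. Minimizing over $t$ and using linear programming duality, we get $\max_{\lambda\in S}s^TA(\lambda)s\ge\kappa\|s\|^2$. The maximum is attained at an endpoint of $S$. Now apply (Y), on $u^\perp$, to the forms $A(\lambda)-\kappa I$ at the two endpoints. ∎

Thus every hyperplane $u^\perp$ has a multiplier that certifies optimality on it. The difficulty is to join these multipliers to $e_1$ inside $\mathcal L_\delta$. As $u$ rotates they pass through $\lambda^*$, which lies outside $\mathcal L_\delta$ whenever $A(\lambda^*)$ has a negative eigenvalue. The next proof shows that the multipliers we need can be reached while avoiding $\lambda^*$.

THEOREM 4.3. *Let $p=3$, let $z$ have growth $\kappa$, and let $\delta>0$. If $\lambda^TG(s)\le\delta$ for every $\lambda\in\Gamma_\delta$, then*

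$$\|s\|\le4\cdot10^4\,\kappa^{-9/2}\sqrt\delta .$$

*Proof.* Replacing $G(s)$ by $G(\sqrt\delta\,s)/\delta$ preserves (4.1), so we may take $\delta=1$. Put

$$\gamma=2\kappa^{-1/2},\qquad\gamma_1=8\kappa^{-3/2},\qquad\sigma_0=64\kappa^{-5/2},\qquad\beta=2048\kappa^{-7/2}.$$

We show that every unit vector $s$ admits a multiplier

$$\lambda\in\Gamma_1\quad\text{with}\quad s^TA(\lambda)s\ge\kappa/4\quad\text{and}\quad|g(\lambda)^Ts|\le2\beta. \tag{4.2}$$

This suffices. For $r\ge0$, the inequality $\lambda^TG(rs)\le1$ then gives $\kappa r^2/4-4\beta r\le1$, and hence $r\le16\beta/\kappa+2\kappa^{-1/2}\le4\cdot10^4\kappa^{-9/2}$.

We will use the implication

$$\|g(\lambda)\|\ge\gamma\ \text{ and }\ A(\lambda)\succeq\tfrac\kappa2I\text{ on }g(\lambda)^\perp\quad\Longrightarrow\quad\lambda\in\mathcal L_1. \tag{4.3}$$

To check it, write a vector as $y+t\,g(\lambda)/\|g(\lambda)\|$ with $y\perp g(\lambda)$. The form $A(\lambda)+g(\lambda)g(\lambda)^T$ is at least $\frac\kappa2\|y\|^2-2|t|\|y\|+(\gamma^2-1)t^2$ there. This is nonnegative because $\frac\kappa2(\gamma^2-1)\ge1$.

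Let $\sigma$ be the least singular value of the linear map $\nu\mapsto g(\nu)$ from the plane $\{\nu:\mathbf 1^T\nu=0\}$ to $P$.

*Case 1: $\sigma\le\sigma_0$.* Since $g(\lambda)=g(\lambda-\lambda^*)$, there is a unit vector $v\in P$ with $|v^Tg(\lambda)|\le2\sigma_0$ on $\Sigma$.

Given a unit vector $s$, take a unit vector of $P$ orthogonal to $s$. Rotate it by an angle of at most $\kappa/8$ to obtain $u$ with $|u^Tv|\ge\sin(\kappa/8)\ge\kappa/16$ and $|u^Ts|\le\kappa/8$. Every $\lambda\in\Lambda(u)$ then satisfies

$$\|g(\lambda)\|\le\frac{32\sigma_0}{\kappa}=\beta,\qquad s^TA(\lambda)s\ge\kappa\Big(1-\frac{\kappa^2}{64}\Big)-\frac\kappa4-\frac{\kappa^2}{64}\ge\frac\kappa2 .$$

If $\|g_1\|\le\beta$, then $e_1$ satisfies (4.2). Otherwise let $\bar u=g_1/\|g_1\|$, and move $\lambda$ toward $e_1$ until $\bar u^Tg(\lambda)=\beta$. This preserves $s^TA(\lambda)s\ge\kappa/2$, and it does not increase the component of $g(\lambda)$ orthogonal to $\bar u$. The resulting point lies in

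$$S=\{\lambda\in\Sigma:\ \bar u^Tg(\lambda)=\beta,\ \|g(\lambda)\|\le2\beta\}.$$

The set $S$ does not depend on $s$. It is a segment, because $\bar u^Tg(\cdot)$ is not constant on $\Sigma$. By (Y), some $\lambda\in S$ has $A(\lambda)\succeq\frac\kappa2I$. The segment from $e_1$ to this $\lambda$ lies in $\mathcal L_1$, so (4.2) holds.

*Case 2: $\sigma>\sigma_0$.* Now $\lambda^*$ is the only zero of $g$ in $\Sigma$, and

$$\|g(\lambda)\|\le\gamma_1\quad\Longrightarrow\quad\|A(\lambda)-A(\lambda^*)\|\le2\|\lambda-\lambda^*\|\le2\gamma_1/\sigma_0=\kappa/4. \tag{4.4}$$

Put $q(y)=y^T(A(\lambda^*)-\kappa I)y$.

*Step 1: $q\ge0$ on $P^\perp$, and $\Gamma_1$ contains a point $\lambda^\flat$ with $\|g(\lambda^\flat)\|\le\gamma$.*

Let $u(\theta)$, $0\le\theta\le\pi$, make a half turn in $P$, starting from a unit vector with $g_1=\|g_1\|u(0)$. By (C), the graph of $\theta\mapsto\Lambda(u(\theta))$ is connected. It contains $(0,e_1)$ and $(\pi,e_1)$, where the function $\psi=u(\theta)^Tg(\lambda)$ takes the values $\pm\|g_1\|$. Hence $\psi$ vanishes somewhere, and $\lambda^*\in\Lambda(u(\theta))$ for some $\theta$. This gives $q\ge0$ on $P^\perp$.

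If $\|g_1\|\le\gamma$, take $\lambda^\flat=e_1$. Otherwise let $\theta^*$ be the least $\theta$ for which $\Lambda(u(\theta))$ has a point with $\psi\le\gamma$. The convex sets $\{\lambda\in\Lambda(u(\theta)):\psi\ge\gamma\}$ are nonempty for $\theta<\theta^*$. The set for $\theta^*$ is also nonempty: use compactness if $\theta^*>0$, and $e_1$ if $\theta^*=0$. By convexity of $\Lambda(u(\theta^*))$, it contains a point $\lambda^\flat$ with $\psi=\gamma$. By (C) and (4.3), the union of these sets over $[0,\theta^*]$ is a connected subset of $\mathcal L_1$ containing $e_1$. Thus $\lambda^\flat\in\Gamma_1$.

Now fix a unit vector $s$. If $s^TA(\lambda^*)s\ge\kappa/2$, then $\lambda^\flat$ satisfies (4.2), by (4.4). Assume from here on that $s^TA(\lambda^*)s<\kappa/2$.

Choose a unit vector $u\in P$ orthogonal to $s$, choose $\mu\in\Lambda(u)$, and put $\mu_t=(1-t)e_1+t\mu$ for $0\le t\le1$. Since $s^TA(\mu_t)s\ge\kappa$, (4.4) shows that $\|g(\mu_t)\|>\gamma_1$. Let $u_t=g(\mu_t)/\|g(\mu_t)\|$. Then $e_1\in\Lambda(u_0)$, $\mu\in\Lambda(u_1)$ and $u_1\perp s$.

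*Step 2: for every $t$, some $\lambda\in\Lambda(u_t)$ has $u_t^Tg(\lambda)\ge0$.*

Suppose that this fails at $t$. Then $0<t<1$ and $\lambda^*\notin\Lambda(u_t)$, so there is $s'\perp u_t$ with $q(s')<0$. We also have $q(s)<0$. After changing the sign of $s'$ if necessary, $q$ is negative at $s_r=(1-r)s+rs'$ for all $r\in[0,1]$. By Step 1, the orthogonal projection $\Pi_Ps_r$ of $s_r$ on $P$ is never zero.

Let $J$ be the quarter turn of $P$ that takes $\Pi_Ps$ to a positive multiple of $u_1$, and put

$$v_r=J\Pi_Ps_r/\|\Pi_Ps_r\| .$$

Then $v_0=u_1$ and $v_1=\pm u_t$. Moreover, $v_r$ runs through all unit vectors of the cone generated by $v_0$ and $v_1$.

Since $s_r\perp v_r$ and $q(s_r)<0$, we have $\lambda^*\notin\Lambda(v_r)$. So $v_r^Tg(\lambda)$ never vanishes on the connected graph of $r\mapsto\Lambda(v_r)$. It is positive at $(0,\mu)$, and therefore on the whole graph. By our supposition, this forces $v_1=-u_t$.

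The identity

$$-(1-t)g_1=t\,g(\mu)-g(\mu_t)$$

now places $-u_0$ in the cone generated by $v_0$ and $v_1$. Hence $v_r=-u_0$ for some $r$. But then $e_1\in\Lambda(v_r)$ and $v_r^Tg_1<0$, a contradiction.

*Step 3: $\mu\in\Gamma_1$.*

Consider the convex sets

$$\Lambda'(t)=\{\lambda\in\Sigma:\ g(\lambda)\in[\gamma,\infty)\,u_t,\ \ A(\lambda)\succeq\tfrac\kappa2I\text{ on }u_t^\perp\}.$$

With $\lambda$ from Step 2, the point $(1-\frac\kappa4)\lambda+\frac\kappa4\mu_t$ belongs to $\Lambda'(t)$, because $\frac\kappa4\gamma_1=\gamma$ and $(1-\frac\kappa4)\kappa-\frac\kappa4\ge\frac\kappa2$. By (C) and (4.3), the union of the sets $\Lambda'(t)$ is a connected subset of $\mathcal L_1$. It contains $e_1\in\Lambda'(0)$ and $\mu\in\Lambda'(1)$, so $\mu\in\Gamma_1$.

Since $g(\mu)^Ts=0$ and $s^TA(\mu)s\ge\kappa$, the multiplier $\mu$ satisfies (4.2). ∎

## 5. Global optimality results.

### 5.1. Results for any number of constraints.

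Every closed filter contains a point that satisfies all the aggregations of $\Gamma_\delta$ at once. The proof imposes them gradually along a path and shows that the filter cannot be left behind.

THEOREM 5.1. *Let $p$ be arbitrary, let $Q_1(z)\le F_{\max}-1$, and let $0<\delta\le1$. If*

$$\Delta\le\frac{\chi\delta^2}{500\,pL^4},$$

*then every $\Delta$-closed set $\mathcal F$ contains a point $a$ with $\lambda^TG(T(a)-z)\le\delta$ for all $\lambda\in\Gamma_\delta$.*

*Proof.* Suppose that each point of $\mathcal F$ violates one of these inequalities. Choose a path $\lambda:[0,1]\to\Gamma_\delta$ that starts at $e_1$ and passes through one violated multiplier for each point of $\mathcal F$.

Let $H_t$ be the convex hull of $\lambda([0,t])$, and let $K_t$ be the closed convex cone that it generates. With $\Pi_{K_t}$ denoting projection on $K_t$, define

$$\varphi_t(v)=\big\|\Pi_{K_t}\big(v-Q(z)-\tfrac\delta2\mathbf 1\big)\big\|=\max\Big\{0,\ \max_{\lambda\in H_t}\frac{\lambda^T(v-Q(z))-\delta/2}{\|\lambda\|}\Big\}.$$

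This function is nondecreasing in $v$ and continuous in $t$. The gradient of $\varphi_t^2/2$ is the displayed projection, which is $1$-Lipschitz in $v$. The function $\rho(t)=\min_{a\in\mathcal F}\varphi_t(F(a))$ is continuous, and $\rho(1)>\delta/2$.

We claim that $\rho(0)=0$. Let $a$ minimize $F_1$ over $\mathcal F$. Either alternative in Definition 3.1 gives $F_1(a+\Delta d)\ge F_1(a)-\Delta^2$. Hence $\|\nabla F_1(a)\|\le2L\Delta/\chi$ and $\|\nabla Q_1(T(a))\|\le2L^2\Delta/\chi$. By convexity of $Q_1$,

$$F_1(a)-Q_1(z)\le4L^3\Delta/\chi\le\delta/2,$$

which proves the claim.

There is thus a $t$ with $\rho(t)=\delta/10$. Let $a$ now attain this minimum, and put $s=T(a)-z$. Since $\|\lambda\|\le1$ on $\Sigma$,

$$\lambda^TG(s)\le0.6\,\delta\qquad\text{for all }\lambda\in H_t. \tag{5.1}$$

If $\lambda\in\mathcal L_\delta$ and $g(\lambda)^Ts=0.4\,\delta$, then $s^TA(\lambda)s\ge-0.16\,\delta$, and so $\lambda^TG(s)\ge0.64\,\delta$. By (5.1), $g(\lambda)^Ts$ never equals $0.4\,\delta$ on $\lambda([0,t])$. At $e_1$ it is at most $0.3\,\delta$, because $A_1\succ0$. By continuity along the path, and then by linearity,

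$$g(\lambda)^Ts<0.4\,\delta\qquad\text{for all }\lambda\in H_t. \tag{5.2}$$

Let $\nu=\Pi_{K_t}(G(s)-\frac\delta2\mathbf 1)$. Then $\|\nu\|=\delta/10$, and $\nu=\|\nu\|_1\bar\lambda$ for some $\bar\lambda\in H_t$. The identity $\nu^T(G(s)-\frac\delta2\mathbf 1)=\|\nu\|^2$ gives $\bar\lambda^TG(s)\ge\delta/2$. Together with (5.2), this yields

$$s^T\sum_i\nu_i\nabla Q_i(T(a))=2\|\nu\|_1\big(\bar\lambda^TG(s)-g(\bar\lambda)^Ts\big)\ge\frac{\delta^2}{50}.$$

By (5.1) with $\lambda=e_1$, we have $F_1(a)\le F_{\max}-0.4$. So Lemma 4.1 applies to $M=\varphi_t^2/2$. Since $\|s\|\le2L$, it bounds the left side by $8pL^4\Delta/\chi<\delta^2/50$. This is a contradiction. ∎

For example, suppose that some $\lambda\in\Sigma$ has $g(\lambda)=0$ and $A(\lambda)\succeq\kappa I$. Then $\lambda\in\Gamma_\delta$, and the theorem gives $\|T(a)-z\|^2\le\delta/\kappa$. This covers problems with any number of constraints whose Lagrangian is strictly convex at the solution.

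### 5.2. Results for two constraints.

For $m\le2$, no convexity of the Lagrangian is needed. The following is our main result. It applies to all points $z$ with growth $\kappa$ simultaneously, so one run treats all the corresponding right-hand sides of the constraints.

THEOREM 5.2. *Assume (A1), (A2) and $m\le2$. Let $z$ have growth $\kappa$ and satisfy $Q_1(z)\le F_{\max}-1$.*

*(i) If $\Delta\le\chi/(1500L^4)$, then every $\Delta$-closed set contains a point $a$ with*

$$\|T(a)-z\|\le3\cdot10^5\,L\,\kappa^{-9/2}(\Delta/\chi)^{1/4}.$$

*(ii) Run the algorithm from any single point of $X$, with coordinate directions, $\eta=1$, $\Delta_0=1$ and no SEARCH. For $0<\varepsilon\le1$, it finds a point with $F(a)\le Q(z)+\varepsilon\mathbf 1$ within*

$$O\big(n^4L^{51}\kappa^{-108}\varepsilon^{-24}\big)$$

*evaluations. The implied constant is absolute.*

*Proof.* Repeating a component of $F$ changes nothing, so we may take $p=3$. Part (i) follows from Theorems 5.1 and 4.3 with $\delta=(1500L^4\Delta/\chi)^{1/2}$.

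For (ii), let $k$ be the first iteration with

$$\Delta_k\le\chi\,\kappa^{18}\Big(\frac{\varepsilon}{3\cdot10^5L^2}\Big)^4 .$$

By Lemma 3.2 and (i), $\mathcal F_k$ contains a point with $\|T(a)-z\|\le\varepsilon/L$. Each $Q_i$ is $L$-Lipschitz on $E$, so $F(a)\le Q(z)+\varepsilon\mathbf 1$. The count follows from Lemma 3.2 with $|D|=2n$ and $\chi=n^{-1/2}$. ∎

We now turn to the feasible incumbents. Write $f=\tilde f\circ T$ and $c_i=\tilde c_i\circ T$. Let $z$ be a global solution of $\min\{\tilde f(y):\tilde c_i(y)\le0\text{ for all }i\}$, with value $f^*$. Consider the condition that, for some $\kappa>0$,

$$\Phi(y):=\max\{\tilde f(y)-f^*,\ \tilde c_1(y),\dots,\tilde c_m(y)\}\ge\kappa\|y-z\|^2\qquad\text{for all }y. \tag{5.3}$$

It implies (4.1), because $\tilde c_i(z)\le0$.

Condition (5.3) holds whenever $z$ is the unique global solution and satisfies the usual second order sufficient condition. Indeed, $\Phi$ is then positive away from $z$, and it grows quadratically at infinity since $A_1\succ0$. If $\Phi(y_j)=o(\|y_j-z\|^2)$ along a sequence $y_j\to z$, then any limit direction of that sequence is a critical direction on which the Lagrangian has nonpositive curvature. The sufficient condition excludes this.

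COROLLARY 5.3. *Assume (A1), (A2) and $m\le2$. Suppose that $z$ satisfies (5.3), the Mangasarian–Fromovitz condition, and $Q_1(z)\le F_{\max}-1$. Then, for either value of $\eta$ and any $S_0$, $\Delta_0$ and SEARCH, the feasible incumbent exists for all large $k$, and*

$$f(x_k^F)\to f^*,\qquad T(x_k^F)\to z .$$

*Proof.* By the Mangasarian–Fromovitz condition, there are a neighborhood $U$ of $z$ and a constant $b>0$ with the following property. Suppose that $y\in U$, that $\nu_0\nabla\tilde f(y)+\sum_i\nu_i\nabla\tilde c_i(y)=0$ with nonnegative coefficients, and that $\nu_i=0$ for the constraints inactive at $z$. Then $\nu_i\le b\nu_0$ for all $i\ge1$.

Fix $w\in(0,1]$ with $b\sqrt{2w}<1$. For small $t>0$, let $a_k$ minimize

$$\tfrac w2\,(f-f^*)_+^2+\tfrac12\sum_i(c_i+t)_+^2$$

over $\mathcal F_k$. By Theorem 5.2(i), the upper limit of these minima is at most $t^2$. So every limit point $y$ of $\{T(a_k)\}$ satisfies $\Phi(y)\le t\sqrt{2/w}$. By (5.3), all such limit points are as close to $z$ as we wish when $t$ is small.

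For small $t$, Lemma 4.1 therefore applies for all large $k$. In the limit it gives the stationarity equation above at $y$, with

$$\nu_0=w(\tilde f(y)-f^*)_+\le t\sqrt{2w},\qquad\nu_i=(\tilde c_i(y)+t)_+ .$$

Hence $\nu_i<t$, which means that $\tilde c_i(y)<0$.

Thus $a_k$ is feasible for all large $k$, and $\limsup_kf(x_k^F)\le f^*+t\sqrt{2/w}$. Let $t\to0$, and use $f(x_k^F)\ge f^*$ and (5.3). ∎

### 5.3. Results for degenerate problems.

A small random linear term supplies the growth condition. The measure estimate below is the sliding paraboloid argument of Alexandrov, Bakelman and Pucci [8].

Every CDT problem can be put in the form of the next theorem by an affine change of variables and a scaling.

THEOREM 5.4. *Let $c_1(x)=\|x\|^2-1$, and let $f$ and $c_2$ each have the form $x^TAx+2b^Tx+c$ with $\|A\|,\|b\|,|c|\le1$. Suppose that (1.1) is feasible, with optimal value $f^*$. Given $\varepsilon,\alpha\in(0,1)$, draw $\xi$ uniformly from $[-\omega,\omega]^n$, where $\omega=\varepsilon/(8\sqrt n)$. Run the algorithm as in Theorem 5.2(ii), from any point of the unit ball, with $F_{\max}=5$ and*

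$$F(x)=(c_1(x),f(x),c_2(x))^T+(\xi^Tx)\mathbf 1 .$$

*With probability at least $1-\alpha$, after a number of evaluations polynomial in $n$, $1/\varepsilon$ and $1/\alpha$, the filter contains a point $a$ with $f(a)\le f^*+\varepsilon$ and $C(a)\le\varepsilon\mathbf 1$.*

*Proof.* Let $\Phi=\max\{f-f^*,c_1,c_2\}$, let $x^*$ be a solution, and put $\kappa=\alpha\omega/(4n)$. Let $\Xi$ be the compact set of those $\xi\in[-\omega,\omega]^n$ for which some $z$ with $\|z\|\le2$ satisfies

$$\Phi(x)+\xi^Tx\ge\Phi(z)+\xi^Tz+\kappa\|x-z\|^2\qquad\text{for all }x. \tag{5.4}$$

Such a point $z=z(\xi)$ is unique. Adding (5.4) for two members of $\Xi$ gives $(\xi-\xi')^T(z-z')\le-2\kappa\|z-z'\|^2$. Consequently the map $\xi\mapsto\xi+2\kappa z(\xi)$ is nonexpansive on $\Xi$.

The image of this map contains every $\zeta\in[-\omega+4\kappa,\omega-4\kappa]^n$. To see this, let $z$ minimize $\Phi(x)-\kappa\|x\|^2+\zeta^Tx$. Comparison with $x^*$ gives $(1-\kappa)\|z\|^2-\|z\|/8-1\le1/8$, so $\|z\|\le2$. Then (5.4) holds with $\xi=\zeta-2\kappa z$.

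A nonexpansive map does not increase volume. The probability of $\Xi$ is therefore at least $(1-4\kappa/\omega)^n\ge1-\alpha$.

Let $\xi\in\Xi$. By (5.4), $z$ has growth $\kappa$ for $F$. Also $F_1(z)\le4$, the set $X$ lies in the ball of radius $3$, and we may take $L=17$. Theorem 5.2(ii) gives, after polynomially many evaluations, a filter point with $F(a)\le F(z)+\frac\varepsilon4\mathbf 1$. Then

$$\Phi(a)+\xi^Ta\le\Phi(z)+\xi^Tz+\tfrac\varepsilon4\le\xi^Tx^*+\tfrac\varepsilon4 .$$

Since $\|\xi\|\le\varepsilon/8$ and $\|x^*-a\|\le4$, we obtain $\Phi(a)\le\varepsilon$. ∎

## 6. Illustration of the results.

In these examples $T$ is the identity, and we ignore the scaling needed to make $\|A_i\|\le1$.

### 6.1. Crossing an infeasible ridge.

Consider

$$\min\ x^2\quad\text{s.t.}\quad(1-x)(x+3)\le0,\quad(2-x)(x+1)\le0 .$$

The feasible region is $(-\infty,-3]\cup[2,\infty)$, and $x=-3$ is a strict local solution. The global solution is $x=2$, with value $4$. Its multipliers are $(0,4/3)$, so the Lagrangian there is concave. The semidefinite relaxation has value only $7/3$.

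By Corollary 5.3, the algorithm started at $-3$ crosses the infeasible interval, however small $\Delta_0$ may be, and its feasible incumbents converge to $2$.

### 6.2. Choice of the filter.

The signed constraint values matter even for $m=1$. Minimize $-(x-\frac12)^2$ subject to $x^2\le1$, starting at the local solution $x=1$.

Suppose that we use the filter of [3], with no SEARCH and with steps shorter than one. Every feasible trial point in $(0,1)$ is filtered. All poll centers therefore remain in $[1,\infty)$, even if every filter point is polled.

The filter of Section 2 accepts points with more slack. It passes through the center of the interval, and its feasible incumbents converge to the global solution $x=-1$.

### 6.3. Limitations of the results.

Without a perturbation, some nondegeneracy is necessary. Minimize $x_1^2+x_2^2-4x_1x_2$ over the unit disk, a problem with two global solutions. The origin dominates all of its coordinate neighbors, so the algorithm started there, with coordinate directions and no SEARCH, never moves.

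The restriction on the number of constraints is sharp.

PROPOSITION 6.1. *There is a problem with $n=2$ and $m=3$ that satisfies all the other hypotheses of Corollary 5.3 and has the following property. For every $D$ and every sufficiently large $F_{\max}$, there are $S_0$ and $r>0$ such that the algorithm with $\Delta_0\le r$ and no SEARCH never accepts a point within distance one of the solution.*

*Proof.* Let $z=(2,2)^T$, and define

$$\begin{aligned}H_1&=x_1^2+x_2^2+(x_1-1)(x_2-1)-9,&H_2&=4-x_1^2,\\H_3&=4-x_2^2,&H_4&=1-(x_1-1)(x_2-1).\end{aligned}$$

For a small $\epsilon>0$, put $F_i=H_i+\epsilon(x_1+x_2-4)$. The problem is to minimize the strictly convex function $F_1$ subject to $F_2,F_3,F_4\le0$.

The $H_i$ sum to zero, so $\max_iH_i\ge\frac13\max\{|H_2|,|H_3|,|H_4|\}$. The right side vanishes only at $z$. It grows linearly near $z$ and quadratically at infinity. Hence it is at least $c(\|x-z\|+\|x-z\|^2)$ for some $c\in(0,1)$.

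With $\epsilon=c/2$ we get $\max_iF_i(x)\ge c\|x-z\|^2$, while $F(z)=0$. So $z$ is the solution and (5.3) holds. The direction $(1,1)^T$ verifies the Mangasarian–Fromovitz condition.

Let $W=\{x:x_1\ge1,\ x_2\ge1\}$. For $t\ge1$,

$$F(-t,1)=F(t,1)-2\epsilon t\,\mathbf 1,\qquad F(1,-t)=F(1,t)-2\epsilon t\,\mathbf 1 .$$

Thus every point of $\partial W\cap X$ is strictly dominated by a point of $X\setminus W$. By compactness, there are a finite set $S_0\subset X\setminus W$ and $r>0$ such that every point of $X$ within distance $r$ of $\partial W$ is dominated by a point of $S_0$.

A trial point in $W$, generated from a poll center outside $W$, lies within distance $r$ of $\partial W$. It is therefore filtered. By induction the filter never meets $W$, which contains the unit disk around $z$. ∎

The filters in this example are closed at arbitrarily small mesh sizes. So Theorem 5.2(i) also fails for $m=3$. The example uses a prepared initial set; it does not settle the single-start bound of Theorem 5.2(ii) for $m=3$, and the failure announced in the introduction is to be read in this sense.

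### 6.4. Discussion.

A merit function selects one trade-off between the objective and the constraints. A closed filter is nearly stationary for all smooth monotone trade-offs together, so it benefits from any good deformation of the problem without having to find one. For three quadratics, one of them strictly convex, Theorem 4.3 shows that such a deformation exists whenever the growth condition holds. For four, a closed filter can miss the solution.

We have not tried to optimize the exponents, and the bounds are not predictions of practical cost. The results do suggest two changes to filter implementations: keep feasible points that trade objective value for slack, and poll around them. It remains open how few of the filter points must be polled to retain the global guarantee.

## REFERENCES

[1] AGRACHEV A. and LERARIO A. (2012), "Systems of quadratic inequalities," *Proceedings of the London Mathematical Society* 105, 622–660.

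[2] AI W. and ZHANG S. (2009), "Strong duality for the CDT subproblem: a necessary and sufficient condition," *SIAM Journal on Optimization* 19, 1735–1756.

[3] AUDET C. and DENNIS J.E. JR. (2004), "A pattern search filter method for nonlinear programming without derivatives," *SIAM Journal on Optimization* 14, 980–1010.

[4] AUDET C. and DENNIS J.E. JR. (2009), "A progressive barrier for derivative-free nonlinear programming," *SIAM Journal on Optimization* 20, 445–472.

[5] AUDET C., BRILLI A., DIOUANE Y., LE DIGABEL S., SILVA E.J. and TRIBES C. (2026), "A penalty-interior point method combined with MADS for equality and inequality constrained optimization," arXiv:2601.20811.

[6] BIENSTOCK D. (2016), "A note on polynomial solvability of the CDT problem," *SIAM Journal on Optimization* 26, 488–498.

[7] BLEKHERMAN G. and DUNBAR A. (2024), "A topological approach to simple descriptions of convex hulls of sets defined by three quadrics," arXiv:2405.18282.

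[8] CAFFARELLI L.A. and CABRÉ X. (1995), *Fully Nonlinear Elliptic Equations*, American Mathematical Society, Providence.

[9] CELIS M.R., DENNIS J.E. and TAPIA R.A. (1985), "A trust region strategy for nonlinear equality constrained optimization," in *Numerical Optimization 1984*, SIAM, Philadelphia, 71–82.

[10] CHANDRASEKARAN V., DUFF T., RODRIGUEZ J.I. and SHU K. (2025), "Lagrangian dual sections: a topological perspective on hidden convexity," arXiv:2510.06112.

[11] CUSTÓDIO A.L., MADEIRA J.F.A., VAZ A.I.F. and VICENTE L.N. (2011), "Direct multisearch for multiobjective optimization," *SIAM Journal on Optimization* 21, 1109–1140.

[12] DEY S.S., MUÑOZ G. and SERRANO F. (2022), "On obtaining the convex hull of quadratic inequalities via aggregations," *SIAM Journal on Optimization* 32, 659–686.

[13] DZAHINI K.J., RINALDI F., ROYER C.W. and ZEFFIRO D. (2025), "Direct-search methods in the year 2025: theoretical guarantees and algorithmic paradigms," arXiv:2403.05322.

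[14] FATKHULLIN I., HE N., LAN G. and WOLF F. (2025), "Global solutions to non-convex functional constrained problems with hidden convexity," arXiv:2511.10626.

[15] FLETCHER R. and LEYFFER S. (2002), "Nonlinear programming without a penalty function," *Mathematical Programming* 91, 239–269.

[16] GOULD N.I.M., LEYFFER S. and TOINT PH.L. (2004), "A multidimensional filter algorithm for nonlinear equations and nonlinear least-squares," *SIAM Journal on Optimization* 15, 17–38.

[17] LAUMANNS M., THIELE L., DEB K. and ZITZLER E. (2002), "Combining convergence and diversity in evolutionary multiobjective optimization," *Evolutionary Computation* 10, 263–282.

[18] PAQUETE L., SCHIAVINOTTO T. and STÜTZLE T. (2007), "On local optima in multiobjective combinatorial optimization problems," *Annals of Operations Research* 156, 83–97.

[19] QIAN C., YU Y. and ZHOU Z.-H. (2015), "On constrained Boolean Pareto optimization," *Proceedings of IJCAI 2015*.

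[20] SAKAUE S., NAKATSUKASA Y., TAKEDA A. and IWATA S. (2016), "Solving generalized CDT problems via two-parameter eigenvalues," *SIAM Journal on Optimization* 26, 1669–1694.

[21] SILVA E.J. and CUSTÓDIO A.L. (2024), "An inexact restoration direct multisearch filter approach to multiobjective constrained derivative-free optimization," arXiv:2401.08277.

[22] STEPHENS C.P. and BARITOMPA W. (1998), "Global optimization requires global information," *Journal of Optimization Theory and Applications* 96, 575–588.

[23] YILDIRAN U. (2009), "Convex hull of two quadratic constraints is an LMI set," *IMA Journal of Mathematical Control and Information* 26, 417–450.

[24] YUAN Y. (1990), "On a subproblem of trust region algorithms for constrained optimization," *Mathematical Programming* 47, 53–63.
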